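\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\ux}{\underline{x}}
\newcommand{\xo}{x^{\mathrm{ob}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Monopoly Information Broker with Uniform Consumers:\\ A Short Proof of the Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information broker asks consumers for their locations on a Hotelling line and recommends prices to two retailers. For uniformly distributed consumers, two possible prices and one dominant retailer, Chen and Yamashita (2025) showed that a threshold mechanism maximizes the broker's revenue. We give a short, self-contained proof. Information rents and lost surplus together cost the broker at least the average cost of transporting the consumers to a single point. The constraints bound this point from below, and the optimal threshold is the admissible point nearest to the median. The proof also shows that the optimal payoffs are unique, and it corrects the original formula for the threshold and the original description of who earns a rent.
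\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that matches consumers with retailers can use what it knows about the former to guide the prices of the latter. When consumer data are protected, the platform, or \emph{broker}, faces two incentive problems at once. Consumers must be willing to reveal their preferences, and retailers must be willing to charge the recommended prices.

Chen and Yamashita \cite{CY} study this problem with consumers spread uniformly over a Hotelling line. Each of two retailers charges either a high or a low price, and at equal prices every consumer weakly prefers the first retailer. Their main theorem (Theorem 3.2 of \cite{CY}, restated there as Theorem 5.1) says that it is optimal to divide the line into three intervals. Consumers in the first buy from the preferred retailer at the high price, and those in the second buy from him at the low price. Those in the third pay the low price, and a fair coin decides which retailer serves them.

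The original proof, the only one we know of, improves a candidate mechanism step by step through six lemmas. It eliminates signals, proves that the allocation is monotone, determines which truth-telling constraints are redundant and which bind, and shows that everyone buys from the preferred retailer with probability at least one half. It then rearranges probability mass to reach a step function.

This paper replaces those steps by one inequality: the sum of two nonnegative numbers is at least the absolute value of their difference. We apply it to a consumer's rent and to the scaled sales of the weaker retailer to that consumer's left. The sum of the two, integrated over the line, is surplus that the broker cannot collect. Truth-telling fixes their difference up to a constant. The result is a revenue bound for every feasible mechanism, which the threshold mechanism attains. The proof needs no monotonicity lemma, exchange argument or Lagrange multiplier, and it does not presuppose that an optimum exists.

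The equality case shows that all optimal mechanisms yield the same payoffs. It also shows that two details of \cite{CY} need correcting: a factor of two is missing from the formula for the threshold, and rents go to the second interval as well as the first. Section \ref{sec:discussions} explains both points and extends the threshold structure to nonincreasing densities.

\subsection{Related Works}

The model and the form of the optimal mechanism are due to Chen and Yamashita \cite{CY}. So are two observations that we use and prove again. The weaker retailer's obedience rules out recommending two high prices for contested consumers, and the stronger retailer's obedience at the high price restricts the threshold.

The fair coin is familiar from the literature on selling substitute goods through lotteries; see Thanassoulis \cite{Th} and Fay and Xie \cite{FX}. Balestrieri, Izmalkov and Le\~ao \cite{BIL} show that a monopolist on a uniform Hotelling line, with linear costs and high consumption values, optimally offers a half-half lottery alongside the two goods. Loertscher and Muir \cite{LM} treat Hotelling auctions by a saddle-point argument that identifies the worst-off types. In these papers one seller controls both goods, so retailers' obedience plays no role.

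Our tools are standard. The envelope formula is that of Myerson \cite{My}, and \cite{CY} also uses it on part of the line. Expressing revenue through the rent function follows Rochet and Chon\'e \cite{RC}. The closest argument we know is the posted-price bound of Huang, Zhao and Zhong \cite[Section 4.1]{HZZ} for the sale of training data. They fix the rent on a boundary of the type space and bound the whole rent function below by that of a posted price. Lemma \ref{lem:bound} is a one-dimensional comparison of the same kind. What we add is that it applies directly to the broker's unreduced problem, and that obedience then enters only as a lower bound on the boundary rent.

\section{Preliminaries}\label{sec:model}

We recall the model of \cite{CY}. Fix $t>0$, prices $0<L<H$, and $V>t+H$. A unit mass of consumers is uniformly distributed on $[0,1]$.\footnote{Uniformity is also a hypothesis of the original theorem; see Section 4 of \cite{CY}.} Consumer $x$ values the good of seller $S_1$ at $V-tx$ and the good of seller $S_2$ at $V-t-t(1-x)$. Each seller charges $L$ or $H$, and the consumer buys one unit where value minus price is larger. We write $r^+=\max\{r,0\}$.

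A \emph{mechanism} $(\pi,m_c,m_1,m_2)$ works as follows. A consumer who reports $x$ pays the broker $m_c(x)\ge0$. The broker draws $(s_1,s_2)\in\{L,H\}^2$ with probability $\pi(s_1,s_2|x)$ and privately recommends the price $s_i$ to $S_i$. Seller $S_i$ pays the broker a fixed fee $m_i\ge0$. The functions $\pi$ and $m_c$ are measurable.

\medskip\noindent\textbf{Sellers' Payoff.} Let $d_i(x,p_1,p_2)$ be $1$ if consumer $x$ buys from $S_i$ at prices $(p_1,p_2)$, and $0$ otherwise. \emph{Obedience} requires
\begin{equation}\label{OB}
\sum_{s_2}\int_0^1\big[s_1d_1(x,s_1,s_2)-s_1'd_1(x,s_1',s_2)\big]\,\pi(s_1,s_2|x)\,dx\ge0\qquad\forall s_1,s_1'\in\{L,H\},
\end{equation}
and likewise for $S_2$. Seller $S_i$ has revenue $U_i=\sum_{s_1,s_2}\int_0^1s_i\,d_i(x,s_1,s_2)\,\pi(s_1,s_2|x)\,dx$, and he participates if
\begin{equation}\label{IRS}
U_i-m_i\ge0 .
\end{equation}

\noindent\textbf{Consumer Payoff.} Before fees, consumer $x$ obtains from the report $x'$ the utility
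\[
U(x,x')=\sum_{s_1,s_2}\pi(s_1,s_2|x')\max\{V-tx-s_1,\;V-t-t(1-x)-s_2\}.
\]
His \emph{rent} is $G(x)=U(x,x)-m_c(x)$. Incentive compatibility and individual rationality require, for all $x,x'\in[0,1]$,
\begin{align}
G(x)&\ge U(x,x')-m_c(x'),\label{IC}\\
G(x)&\ge0.\label{IR}
\end{align}

\noindent\textbf{Broker's Problem.} A mechanism is \emph{feasible} if it satisfies \eqref{OB}--\eqref{IR}. It is \emph{optimal} if it maximizes, among feasible mechanisms, the revenue
\[
R=m_1+m_2+\int_0^1m_c(x)\,dx .
\]

\noindent\textbf{Market Segmentation.} Consumer $x$ values the first good more than the second by $2t(1-x)$. Hence, with $\ux=\big(1-\frac{H-L}{2t}\big)^+$,
\begin{equation}\label{demand}
\text{consumer $x$ buys from $S_2$ if and only if the prices are $(H,L)$ and $x\ge\ux$.}
\end{equation}
Ties can occur only at $x=\ux$ and $x=1$, so the way they are broken affects no payoff.

\section{Privacy Protection and Competition}\label{sec:results}

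\subsection{The Optimal Mechanism}

For $b\in[\ux,1]$, the \emph{threshold mechanism} $M(b)$ charges the sellers $m_i=U_i$ and treats reports as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Report & Recommended prices & Consumer's fee\\
\midrule
$0\le x<\ux$ & $(H,H)$ & $V-tb-H$\\
$\ux\le x\le b$ & $(L,L)$ & $V-tb-L$\\
$b<x\le1$ & $(L,L)$ or $(H,L)$, each with probability $\frac12$ & $V-t-L$\\
\bottomrule
\end{tabular}
\end{center}
The consumers' fees are positive because $V>t+H$. By \eqref{demand}, a truthful consumer buys from $S_2$ when $(H,L)$ is drawn, and from $S_1$ otherwise.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, with uniformly distributed consumers, let
\[
\xo=1-\frac{2\ux(H-L)}{L}\qquad\text{and}\qquad x^*=\max\Big\{\frac12,\;\ux,\;\xo\Big\}\in[\ux,1].
\]
Then $M(x^*)$ is optimal. Both sellers have payoff $0$, consumer $x$ has rent $t(x^*-x)^+$, and the broker earns $V-t+tx^*(1-x^*)$.

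Every optimal mechanism yields these same payoffs and, for almost every consumer, the same probability of buying from each seller.
\end{theorem}

\subsubsection{Idea of the proof}

Take any feasible mechanism. Let $D(x)$ be $2t$ times the quantity that $S_2$ sells to consumers in $[0,x]$. The surplus lost through purchases of the inferior good equals $\int D$, and consumers keep $\int G$. Truth-telling forces $G(x)-D(x)=t(a-x)$ for some constant $a$. Since $G$ and $D$ are nonnegative, the broker forgoes at least
\[
\int_0^1(G+D)\,dx\;\ge\;t\int_0^1|a-x|\,dx ,
\]
and for a threshold mechanism this is exactly what he forgoes. He would therefore like $a$ to be the median $\frac12$. But $S_2$ sells nothing to the left of $\ux$, which forces $a\ge\ux$, and obedience caps the total sales of $S_2$, which forces $a\ge\xo$. These are the three terms in $x^*$. Section \ref{sec:proof} gives the details.

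\subsection{Effect of Market Structure}

A broker who dictates prices is free of the bound $a\ge\xo$. The same proof therefore recovers the optimal mechanism in Proposition 3.3 of \cite{CY}.

\begin{proposition}\label{prop:dictate}
In the model of Section \ref{sec:model}, the mechanism $M(\max\{\frac12,\ux\})$ maximizes revenue subject to \eqref{IRS}--\eqref{IR} alone.
\end{proposition}

\section{Discussions}\label{sec:discussions}

\paragraph{Two Corrections to the Original Statement.}
Theorem \ref{thm:main} contains Theorem 5.1 of \cite{CY}. It also contains their Theorem 3.2, except for the parenthetical assertion that \emph{only} consumers $x<\ux$ earn a positive rent. That assertion holds exactly when $x^*=\ux$, because in every optimal mechanism the rent is positive precisely on $[0,x^*)$.

The second correction concerns the value of $x^*$, which \cite{CY} computes at the end of the proof. That computation has $1-\ux(H-L)/L$ in place of $\xo$. It takes the mass of the recommendation $(H,L)$ to be $1-x^*$, whereas this mass is $(1-x^*)/2$.

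\begin{example}
Let $t=1$, $L=4$, $H=5$ and $V=7$, so that $\ux=\frac12$ and $x^*=\frac34$. Under $M(\frac34)$, seller $S_1$ earns $5\cdot\frac12$ by obeying the recommendation $H$ and the same amount, $4(\frac12+\frac18)$, by cutting his price. The broker earns $6+\frac{3}{16}$, and consumer $\frac58>\ux$ has rent $\frac18$. The formula in \cite{CY} gives the threshold $\frac78$, with the smaller revenue $6+\frac7{64}$.
\end{example}

\paragraph{Further Considerations on Non-uniform Distributions.}
Chen and Yamashita ask what is optimal when consumers are not uniformly distributed. The argument above gives a partial answer, proved in Appendix \ref{app}. It does not settle the question for arbitrary distributions.

\begin{proposition}\label{prop:density}
In the model of Section \ref{sec:model}, replace the uniform distribution by a distribution function $\Lambda$ with a nonincreasing density $\lambda$ on $[0,1]$. Then $M(b)$ is optimal whenever $b$ maximizes $(1-b)\Lambda(b)$ over the set
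\[
B=\Big\{b\in[\ux,1]:\ \frac{1-\Lambda(b)}2\le\frac{\Lambda(\ux)(H-L)}{L}\Big\}.
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Section \ref{sec:structure} bounds the revenue of an arbitrary feasible mechanism, and Section \ref{sec:threshold} shows that the bound is attained. Given a mechanism, let $q(x)$ be the probability that a truthful consumer $x$ buys from $S_2$, and put
\[
D(x)=2t\int_0^xq(z)\,dz,\qquad a=\frac{G(0)}{t}.
\]

\subsection{Structure of Feasible Mechanisms}\label{sec:structure}

\begin{lemma}\label{lem:bound}
Every mechanism satisfying \eqref{IRS}--\eqref{IR} has
\begin{equation}\label{envelope}
G(x)-D(x)=t(a-x)\qquad\forall x\in[0,1]
\end{equation}
and
\begin{equation}\label{bound}
R\le V-\frac t2-t\int_0^1|a-x|\,dx .
\end{equation}
Equality holds in \eqref{bound} if and only if $m_i=U_i$ for both sellers and $G(x)=t(a-x)^+$ for all $x$.
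\end{lemma}

\begin{proof}
Consumer $z$ can report $x$ and then buy whatever $x$ would buy. His value differs from that of $x$ by $-t(z-x)$ for the first good and by $t(z-x)$ for the second. So \eqref{IC} gives
\[
G(z)\ge G(x)+t\,(2q(x)-1)(z-x)\qquad\forall x,z\in[0,1].
\]
Since $|2q-1|\le1$, the function $G$ is Lipschitz. Letting $z\to x$ from both sides shows that $G'=t(2q-1)$ almost everywhere, and integrating yields \eqref{envelope}.

The broker's revenue is the total surplus less the payoffs of the consumers and the sellers. By \eqref{IRS},
\begin{equation}\label{accounting}
R\le\int_0^1\big[V-tx-2t(1-x)q(x)-G(x)\big]\,dx=V-\frac t2-\int_0^1(G+D)\,dx,
\end{equation}
where the equality uses $\int_0^1D(x)\,dx=2t\int_0^1(1-z)q(z)\,dz$. As $G\ge0$ and $D\ge0$, we have $G+D\ge|G-D|=t|a-x|$. This proves \eqref{bound}.

Equality holds exactly when $m_i=U_i$ for both sellers and the continuous function $\min\{G,D\}$ vanishes identically. The latter condition says that $G=(G-D)^+=t(a-x)^+$.
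\end{proof}

\begin{lemma}\label{lem:range}
Every mechanism satisfying \eqref{IRS}--\eqref{IR} has $a\ge\ux$. If it is also obedient, then $a\ge\xo$.
\end{lemma}

\begin{proof}
By \eqref{demand}, $D(\ux)=0$. So \eqref{envelope} gives $t(a-\ux)=G(\ux)\ge0$.

Now assume obedience, and let $Q=\int_0^1q(x)\,dx$. When told $H$, seller $S_2$ earns nothing by obeying and $L\int_{\ux}^1\pi(H,H|x)\,dx$ by cutting his price. This integral is therefore zero. It follows that when $S_1$ is told $H$ and obeys, almost all his customers lie in $[0,\ux)$, so he sells a quantity $h\le\ux$. By cutting his price he would keep these sales and take all those of $S_2$. Thus $Hh\ge L(h+Q)$, and so
\begin{equation}\label{cap}
Q\le\frac{\ux(H-L)}{L}.
\end{equation}
Finally, \eqref{envelope} at $x=1$ gives $t(a-1)=G(1)-2tQ\ge-2tQ$. Hence $a\ge1-2Q\ge\xo$.
\end{proof}

\subsection{The Optimal Threshold}\label{sec:threshold}

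\begin{lemma}\label{lem:feasible}
For $b\in[\ux,1]$, the mechanism $M(b)$ satisfies \eqref{IRS}--\eqref{IR}, with $G(x)=t(b-x)^+$. It is obedient if and only if $b\ge\xo$.
\end{lemma}

\begin{proof}
A report in $[0,b]$ gives consumer $x$ the payoff $t(b-x)$, net of the fee. After a report in $(b,1]$ he buys from $S_1$ at $(L,L)$, and he has two options at $(H,L)$. If he buys from $S_2$, his expected payoff is $0$, because his two values average to $V-t$. If he buys from $S_1$, it is
\[
t(1-x)-\tfrac12(H-L)\le t(\ux-x)\le t(b-x).
\]
So no report yields more than $t(b-x)^+$, and the truthful report yields exactly this amount. This proves \eqref{IC} and \eqref{IR}, while \eqref{IRS} holds by construction.

We check obedience using \eqref{demand}. Seller $S_2$ never sells at the price $H$, and he is told $H$ only for consumers $x<\ux$, who would not buy from him at $L$ either. Seller $S_1$ is told $L$ only when $x\ge\ux$ and his rival charges $L$, so raising his price would lose every sale. When told $H$, he earns $H\ux$ by obeying and $L\big(\ux+\frac{1-b}2\big)$ by cutting his price. The first amount is at least the second if and only if $b\ge\xo$.
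\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Proposition \ref{prop:dictate}]
The integral $\int_0^1|a-x|\,dx$ is strictly decreasing in $a$ for $a\le\frac12$ and strictly increasing for $a\ge\frac12$. Its unique minimizer over $a\ge\max\{\ux,\xo\}$ is therefore $x^*$. By Lemmas \ref{lem:bound} and \ref{lem:range}, every feasible mechanism has
\[
R\le V-\frac t2-t\int_0^1|x^*-x|\,dx=V-t+tx^*(1-x^*),
\]
with equality if and only if $m_i=U_i$ for both sellers and $G(x)=t(x^*-x)^+$ for all $x$. By Lemma \ref{lem:feasible}, $M(x^*)$ is feasible and meets these conditions. So it is optimal, and every optimal mechanism has the same payoffs. By \eqref{envelope}, $G$ determines $D$, and hence $q$ almost everywhere. This proves the theorem.

Without obedience, the same argument with $\xo$ deleted proves the proposition.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:density}}\label{app}

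All sales and revenues are now integrals against $\lambda(x)\,dx$. We keep the definitions of $q$, $D$ and $a$ from Section \ref{sec:proof}, with no weight in $D$. The identity \eqref{envelope}, the bound $a\ge\ux$ and the consumers' part of Lemma \ref{lem:feasible} do not involve the distribution. In the two obedience arguments, lengths are replaced by masses. Thus \eqref{cap} becomes $\int_0^1q\lambda\,dx\le\Lambda(\ux)(H-L)/L$, and $M(b)$ is feasible if and only if $b\in B$.

Take a feasible mechanism and set $b=\min\{a,1\}\in[\ux,1]$. Let $q_b=\frac12\mathbf 1_{(b,1]}$ be the probability of buying from $S_2$ under $M(b)$. Since $G,D\ge0$, the identity \eqref{envelope} gives, for all $x\in[0,1]$,
\[
G(x)\ge t(b-x)^+\qquad\text{and}\qquad\int_0^xq(z)\,dz\ge\tfrac12(x-b)^+=\int_0^xq_b(z)\,dz .
\]
Let $w\ge0$ be integrable and nonincreasing. Each set $\{w>s\}$ is empty or an interval starting at $0$, so
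\[
\int_0^1(q-q_b)\,w\,dx=\int_0^\infty\!\!\int_{\{w>s\}}(q-q_b)\,dx\,ds\ge0 .
\]
(This step is Hardy's lemma.) The choice $w=\lambda$ shows that $\frac12(1-\Lambda(b))\le\int_0^1q\lambda\,dx$, and hence $b\in B$. The choice $w=(1-x)\lambda$ shows that $M(b)$ loses no more surplus than the given mechanism. It also leaves no more rent to any consumer, and none to the sellers. By the inequality in \eqref{accounting}, now weighted by $\lambda$, it earns at least as much revenue.

It remains to choose the best $b\in B$. Under $M(b)$, fee and price add up to $V-tb$ for consumers $x\le b$ and to $V-t$ for the others. The revenue is therefore $V-t+t(1-b)\Lambda(b)$. This is continuous in $b$, and $B$ is compact and contains $1$. So a maximizer exists, and every maximizer gives an optimal mechanism. \qed

\end{document}
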